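# A Capacity Law for Refining Regularised Solutions of Ill-Conditioned Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An ill-conditioned linear system $Ax=b$ is often handled by adding a nugget to the diagonal and calling a standard solver. This paper determines, to within a factor of four, the best worst-case accuracy that can be reached by combining such solves with exact products by $A$. We assume that the numerical range of $A$ lies in a known closed convex set $\Omega$ at distance $\lambda>0$ from the origin. The solver is a black box with backward error at most $\eta$, where $\eta$ is known and is less than the logarithmic capacity of $\Omega$. With $n-1$ products, the minimax error lies between $\rho^n\|b\|/(4\lambda)$ and $2\rho^n\|b\|/\lambda$, where $\rho$ is the classical Krylov convergence factor of the worst boundary arc of $\Omega$ that has capacity $\eta$. The upper bound is achieved by a linear recurrence that uses $n$ solves at a single nugget. The lower bound holds in high dimension for every adaptive randomised algorithm that accesses $A$ only through these two operations, with any dimension-independent number of solves. For positive definite matrices the nugget is $2\eta$, and $\rho$ is the conjugate gradient factor for condition number $1+4\eta/\lambda$, even when $\eta$ exceeds $\lambda$.

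## 1 Introduction

Suppose that we need the solution $x$ of a $d\times d$ system $Ax=b$ that is too ill-conditioned for the available solver. The usual remedy is to add a *nugget* $\sigma$ to the diagonal. Given $\sigma$ and a right-hand side $v$, a backward stable solver returns a vector $u$ with

$$(A+\sigma I+\Delta)u=v,\qquad \|\Delta\|\le\eta. \tag{1}$$

The perturbation $\Delta$ is unknown, need not be symmetric, and may change from call to call. Typically $\eta$ is a modest multiple of $\epsilon_{\mathrm{MP}}\|A\|$, where $\epsilon_{\mathrm{MP}}$ is the machine precision.

Hegde, Cockayne and Oates (2026) argue that several regularised solves should be combined, and do so by Richardson extrapolation to $\sigma=0$. For a positive definite matrix with smallest eigenvalue $\lambda$, their extrapolation bound is informative when the nuggets are below $\lambda$. Their numerical error bound is then informative when $\chi:=\eta/\lambda$ is small. Three questions remain:

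1. **Attainable accuracy:** How well can any combination of regularised solves approximate $x$, in particular when $\chi>1$?
2. **Design:** Which nuggets should be used, and how should the results be combined?
3. **Non-symmetric matrices:** What replaces these answers outside the positive definite case? Hegde et al. list this extension as future work.

We answer these questions in the worst case, for matrices whose numerical range lies in a closed convex set $\Omega$ at distance $\lambda>0$ from the origin. Besides solves, algorithms may use accurate products $v\mapsto Av$, as in iterative refinement. Such a product costs $O(d^2)$ operations in extended precision, against $O(d^3)$ for a factorisation.

Let $\mathcal E_n$ be the least worst-case error, over all dimensions and unit vectors $b$, that can be guaranteed with $n-1$ exact products and any dimension-independent number of solves. Our main result (Theorem 3) is that, for $0<\eta<\operatorname{cap}(\Omega)$ and all $n\ge1$,

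$$\frac{\rho^n}{4\lambda}\le \mathcal E_n\le\frac{2\rho^n}{\lambda},\qquad \rho=\max\{R(E): E\subset\partial\Omega\text{ an arc},\ \operatorname{cap}(E)=\eta\}.$$

Here $\operatorname{cap}$ is logarithmic capacity, and $R(E)$ is the convergence factor of Krylov methods for the set $E$. Thus a backward stable solver has the effect of shrinking $\Omega$ to its worst arc of capacity $\eta$. One solve per product, always at the same nugget, is enough to obtain this effect.

Section 2 presents the general theory. Section 3 gives closed forms for positive definite and sectorial matrices, and Section 4 compares the result with existing methods.

### 1.1 Related Work

**Numerical Analysis.** Classical iterative refinement (Wilkinson, 1963) requires $\chi$ to be small. Riley (1955) combined refinement with a nugget. Carson and Higham (2017) extended its range by using the factorisation to precondition GMRES, and Higham and Pranesh (2021) added a diagonal shift for positive definite systems; see Carson (2026) for a recent account. Rump (2009) treats extreme condition numbers using accurate matrix–matrix products, which lie outside our model. These works analyse particular algorithms. The factor $R(E)$ comes from the potential theory of Krylov methods (Driscoll et al., 1998), and Beckermann (2005) gave non-asymptotic bounds in terms of the numerical range. We know of no earlier result in which the backward error of a solver acts as a capacity.

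**Optimisation.** Condition (1) is a relative error criterion for a proximal step (Rockafellar, 1976). For symmetric matrices, an iteration count of order $\sqrt\chi$ per digit can therefore be extracted from accelerated inexact proximal methods (Monteiro and Svaiter, 2013; d'Aspremont et al., 2021), and we do not claim that order as new. Barré et al. (2023) optimise the coefficients of such methods for convex objectives. Frequency-domain analysis and design of iterations appear in Lessard et al. (2016) and Ozaslan et al. (2025). Our contribution is the exact rate for every convex $\Omega$, with upper and lower bounds that match at every $n$. The duality argument is modelled on the theory of extremal discs in convex domains (Lempert, 1981; Royden and Wong, 1983).

**Query Complexity.** Chain-like hard instances for deterministic algorithms are classical (Nemirovski and Yudin, 1983; Nesterov, 2018). Lower bounds for randomised algorithms that solve linear systems using products alone were obtained by Dereziński et al. (2026) and Shamir (2026), and for general complex spectra by Chen et al. (2026). They determine the number of products up to a constant factor and do not allow solves. We borrow their device of hiding an instance behind a random rotation, in the form developed by Chewi et al. (2024) and Shamir (2026).

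## 2 Methodology

Section 2.1 fixes the model and Section 2.2 defines the estimator. Its error is bounded in Section 2.3, and the matching lower bound is given in Section 2.4.

**Notation.** We work over $\mathbb C$, with $\langle u,v\rangle=v^*u$, and $\|\cdot\|$ is the Euclidean or operator norm. The numerical range is $W(A)=\{\langle Av,v\rangle:\|v\|=1\}$. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$.

A *continuum* is a compact connected set $E\subset\mathbb C$ with more than one point. Its *exterior map* is the conformal map

$$p(w)=\frac{c}{w}+c_0+c_1w+c_2w^2+\cdots \tag{2}$$

from $\mathbb D$ onto the unbounded component of the complement of $E$, including $\infty$. It is unique up to rotation of $w$, and $\operatorname{cap}(E)=|c|$. When $0$ is a value of $p$, we set $R(E):=|p^{-1}(0)|$. For example, an interval $[a_1,a_2]\subset(0,\infty)$ has capacity $(a_2-a_1)/4$ and $R=(\sqrt{a_2}-\sqrt{a_1})/(\sqrt{a_2}+\sqrt{a_1})$. Unbounded convex sets have infinite capacity.

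### 2.1 Model

Throughout, $\Omega\subset\mathbb C$ is closed and convex, $\lambda:=\operatorname{dist}(0,\Omega)>0$, and $0<\eta<\operatorname{cap}(\Omega)$. If $W(A)\subset\Omega$ then $\|A^{-1}\|\le1/\lambda$. The choice $\Omega=[\lambda,\infty)$ gives the Hermitian matrices with $A\succeq\lambda I$.

An *$\eta$-solver* for $A$ is any procedure that, given $\sigma\in\mathbb C$ and $v\in\mathbb C^d$, returns a vector $u$ satisfying (1). Equivalently, $\|(A+\sigma I)u-v\|\le\eta\|u\|$.

An *algorithm* knows $\Omega$, $\eta$ and $b$. It learns about $A$ only through an $\eta$-solver and exact products $v\mapsto Av$. It may be nonlinear, adaptive and randomised. Its number of solves must be bounded independently of $d$, but the bound is arbitrary.

**Definition 1 (Minimax error and convergence factor).** For $n\ge1$, let

$$\mathcal E_n:=\inf\,\sup\ \mathbb E\|\hat x-A^{-1}b\|.$$

The infimum is over algorithms that use at most $n-1$ products and return $\hat x$. The supremum is over dimensions $d$, matrices with $W(A)\subset\Omega$, unit vectors $b$, and $\eta$-solvers. Let

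$$\rho:=\sup\{R(E):E\subset\Omega\text{ a continuum},\ \operatorname{cap}(E)\le\eta\}. \tag{3}$$

The excluded case $\eta\ge\operatorname{cap}(\Omega)$ is of little interest. There $E=\Omega$ is admissible, and the factor $R(\Omega)$ is attained without any solves (Beckermann, 2005).

### 2.2 Refinement Estimator

Let $p$ be an exterior map with $p(\rho)=0$, and let $\tau\in[-1,1]$. Define

$$K(w):=\frac{-c\,(1-2\tau w+w^2)}{w^2p'(w)\,(1-\rho w)}. \tag{4}$$

This function is holomorphic and zero-free in $\mathbb D$, with $K(0)=1$. Define scalar coefficients by

$$\sum_{j\ge0}\gamma_jt^j:=\frac{K(\rho t)}{1-t},\qquad \sum_{j\ge0}\sigma_jt^j:=\frac{c}{\rho t}-\frac{p(\rho t)K(\rho t)}{1-t},\qquad \gamma_\infty:=K(\rho). \tag{5}$$

In particular, $\gamma_0=1$ and $\sigma_0=-c_0-c(\rho+\rho^{-1}-2\tau)$.

**Definition 2 (Refinement estimator).** For $j=0,\dots,n-1$, let $u_j$ be the output of the solver for the nugget $\sigma_0$ and the right-hand side

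$$v_j:=b-A\sum_{i<j}\gamma_{j-i}u_i-\sum_{i<j}\sigma_{j-i}u_i. \tag{6}$$

The *refinement estimator* is $\hat x_n:=\gamma_\infty(u_0+\dots+u_{n-1})$.

This takes $n$ solves and $n-1$ products, and one factorisation serves for all the solves. The first sum in (6) is an extrapolated guess for $x$. The second sum gives the nugget a memory of earlier corrections.

### 2.3 Error of the Estimator

The following result is proved in Appendix A.2. It allows for errors in forming the right-hand sides.

**Theorem 1 (Refinement error bound).** *We have $0<\rho<1$, and the supremum in (3) is attained by an arc of $\partial\Omega$ of capacity $\eta$. There are such an arc, with exterior map normalised by $p(\rho)=0$, and a number $\tau\in[-1,1]$ for which the following holds. Put*

$$C:=\frac{1}{\rho(1-\rho^2)|p'(\rho)|},\qquad \Gamma:=(1-2\tau\rho+\rho^2)\,C. \tag{7}$$

*Then $1\le\lambda\Gamma\le2$. Suppose that $W(A)\subset\Omega$, that any $\eta$-solver is used, and that each $v_j$ is formed with an error of norm at most $\delta\ge0$. Then, for all $n\ge0$,*

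$$\|x-\hat x_n\|\le\underbrace{\Gamma\rho^n\|b\|}_{\text{iteration error}}+\underbrace{2\Gamma(1-\rho)^{-3/2}\,\delta}_{\text{effect of inexact residuals}}. \tag{8}$$

The theorem does not require $\eta<\lambda$, and it does not require $A$ to be normal. The backward error of the solver sets the rate of convergence, but the limiting error is proportional to $\delta$.

### 2.4 Optimality

The same arc supplies a hard instance. The Toeplitz matrix with symbol $p$ has numerical range in $\Omega$. Its only entries below the diagonal have modulus $\operatorname{cap}(E)=\eta$, so an $\eta$-solver is entitled to ignore them. Appendix A.3 turns this observation into a proof.

**Theorem 2 (Lower bound).** *Let $p$ be the exterior map of any continuum of capacity $\eta$ that attains (3), with $p(\rho)=0$, and let $C$ be as in (7). Then $\mathcal E_n\ge C\rho^n$ for all $n\ge1$.*

Since $\Gamma\le(1+\rho)^2C\le4C$, Theorems 1 and 2 give the main result.

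**Theorem 3 (Capacity law).** *Let $\Omega$ be closed and convex, with $\lambda=\operatorname{dist}(0,\Omega)>0$, and let $0<\eta<\operatorname{cap}(\Omega)$. Then, for all $n\ge1$,*

$$\frac{\rho^n}{4\lambda}\ \le\ \frac{\Gamma\rho^n}{(1+\rho)^2}\ \le\ \mathcal E_n\ \le\ \Gamma\rho^n\ \le\ \frac{2\rho^n}{\lambda}.$$

So extra solves, multiple nuggets, adaptivity and randomisation can together improve the guarantee of the refinement estimator by a factor of at most four.

## 3 Positive Definite and Sectorial Systems

For $\theta\in[0,1]$, consider the sector $\Omega_\theta:=\{\lambda+se^{i\phi}:s\ge0,\ |\phi|\le\pi\theta/2\}$. The case $\theta=0$ gives positive definite matrices. The case $\theta=1$ gives all matrices whose Hermitian part is at least $\lambda I$. The next result is proved in Appendix A.4.

**Theorem 4 (Sectors).** *For $\Omega=\Omega_\theta$ and any $\eta>0$, the factor $\rho$ is the unique root in $(0,1)$ of*

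$$(1-\rho)^{2-\theta}(1+\rho)^\theta=\rho/\chi. \tag{9}$$

*Theorems 1–3 hold with $p(w)=\lambda-\eta(1-w)^{2-\theta}(1+w)^\theta/w$ and $\tau=\theta-1$, for which*

$$K(w)=\frac{1}{1-\rho w}\Big(\frac{1+w}{1-w}\Big)^{1-\theta},\qquad \sigma_0=\eta(\rho+\rho^{-1})-\lambda,\qquad \Gamma=\frac1\lambda. \tag{10}$$

As $\chi\to0$ we have $\rho\sim\chi$, the familiar rate of iterative refinement. As $\chi\to\infty$ we have $1-\rho\sim(2^\theta\chi)^{-1/(2-\theta)}$.

For positive definite matrices the extremal arc is $[\lambda,\lambda+4\eta]$. The two series in (5) are

$$\frac{1+\rho t}{(1-t)(1-\rho t)(1-\rho^2t)}\qquad\text{and}\qquad\frac{2\eta}{1-\rho t}.$$

Hence the nugget is $2\eta$ whatever the value of $\lambda$, and

$$\frac{\rho^n}{(1+\rho)^2\lambda}\le\mathcal E_n\le\frac{\rho^n}{\lambda},\qquad \rho=\frac{\sqrt{1+4\chi}-1}{\sqrt{1+4\chi}+1}. \tag{11}$$

Because the series are rational, the estimator reduces to a short recurrence:

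```
m = h = z = s = 0
repeat n times:
    m = rho*m;   h = rho^2*h + 2*m;   z = z + h
    u = solve(A + 2*eta*I,  b - A*z - 2*eta*m)
    m = m + u;   h = h + u;   z = z + u;   s = s + u
return s / (1 - rho)^2
```

For $\chi=1$ the error bound contracts by $0.382$ per step. For $\chi=100$, where the perturbation in each solve may be a hundred times the smallest eigenvalue, it gains one decimal digit about every 23 steps.

## 4 Comparison with Baselines

In this section $\Omega=[\lambda,\infty)$.

### 4.1 Extrapolation

An extrapolation estimator combines solves without using products, so it falls under the case $n=1$. By (11), its worst-case error is at least

$$\frac{\rho}{(1+\rho)^2\lambda}=\frac{\chi}{(1+4\chi)\lambda}.$$

For $\chi\ge1$ this is within a factor of five of the guarantee for $\hat x=0$. Large gains from extrapolation must therefore rely on further structure, such as a smooth solution. Without such structure, accuracy is governed by the number of accurate products.

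### 4.2 Preconditioned Krylov Methods

GMRES-based refinement uses the regularised solver as a preconditioner. Appendix A.5 shows that, for large $\chi$, no fixed nugget $\sigma\geq0$ gives this approach the optimal worst-case rate.

**Theorem 5 (Krylov methods).** *Let $\chi\ge10$ and $\sigma\ge0$. There is $\Lambda<\infty$ with the following property. For every $n\ge1$ there are a Hermitian $A$ with $\lambda I\preceq A\preceq\Lambda I$, a unit vector $b$, and a nonsingular $M=A+\sigma I+\Delta$ with $\Delta$ complex and $\|\Delta\|\le\eta$, such that every $\hat x\in\operatorname{span}\{(M^{-1}A)^jM^{-1}b:0\le j<n\}$ satisfies*

$$\|x-\hat x\|\ge\frac1\Lambda\Big(1-\frac{4}{\sqrt{\chi\log(\chi/2)}}\Big)^n.$$

Such methods need at least of order $\sqrt{\chi\log\chi}$ steps per digit in the worst case, against order $\sqrt\chi$ in (11). The ratio is unbounded, although it grows slowly.

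## 5 Discussion

Theorem 3 identifies what a backward stable solver is worth when the numerical range lies in a convex set. It also settles the design problem in this model, since a single nugget and a fixed linear recurrence are optimal up to a factor of four. The coefficients depend only on $\Omega$ and $\eta$, so the recurrence has no data-dependent branches. A directional derivative $A^{-1}(\dot b-\dot Ax)$ is obtained at the same rate by a second run with right-hand side $\dot b-\dot A\hat x_n$.

The lower bound is a worst case over all $\eta$-solvers and all dimensions, and a solver with more structure can do better. For instance, if $A$ is positive definite and $\Delta$ is one fixed Hermitian matrix, then preconditioned conjugate gradients with nugget $\eta$ sees condition number at most $1+2\chi$, in place of $1+4\chi$. The model also excludes products with $A^*$, a restriction only for non-Hermitian matrices. Inexact residuals are covered through $\delta$, but we have given neither a complete floating-point analysis nor experiments.

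Two problems remain open. One is to attain the bound of Theorem 3 without knowing $\Omega$. The other is to find the corresponding law for non-convex spectra, including symmetric indefinite matrices.

## A Proofs

Appendix A.1 constructs the extremal arc and a coercivity inequality. Theorems 1, 2, 4 and 5 are then proved in Appendices A.2–A.5.

### A.1 Preliminary Results

Integrals over $\mathbb T$ are taken with respect to normalised arc length unless a measure is shown. We use standard facts on Hardy spaces and conformal maps (Duren, 1970; Pommerenke, 1992), in particular the following three.

- A function in $H^1$ is the Poisson integral of its boundary values. These are nonzero almost everywhere unless the function is zero.
- (F. and M. Riesz.) A finite complex measure on $\mathbb T$ that annihilates $w^k$ for all $k\ge0$ has density $wh(w)$ for some $h\in H^1$.
- (Area theorem.) An exterior map (2) satisfies $\sum_{j\ge1}j|c_j|^2\le|c|^2$.

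**Proposition 1 (Counting zeros).** *Let $0\le r<1$ and let $\psi\in H^1$ be nonzero. If $\operatorname{Re}[\psi(w)/(w-r)]\ge0$ almost everywhere on $\mathbb T$, then $\psi$ has at most one zero in $\mathbb D$, counted with multiplicity.*

*Proof.* Suppose that $w_1,w_2$ are zeros. Then

$$\Phi(w):=\frac{w(1-rw)\psi(w)}{\prod_{i=1}^2(w-w_i)(1-\bar w_iw)}$$

belongs to $H^1$ and vanishes at $0$. On $\mathbb T$ it equals $\psi/(w-r)$ times the positive weight $|w-r|^2|w-w_1|^{-2}|w-w_2|^{-2}$. Hence $\operatorname{Re}\Phi\ge0$ in $\mathbb D$. The open mapping theorem gives $\Phi\equiv0$, a contradiction. ∎

We next embed the exterior maps in a convex class. For any $p$ of the form (2) with $wp$ holomorphic in $\mathbb D$, put $\tilde p(w):=p(w)-c/w+c\bar w$. This function is harmonic in $\mathbb D$, and

$$|p(w)-\tilde p(w)|=|c|\,(|w|^{-1}-|w|). \tag{12}$$

Let $\mathcal P$ be the set of such $p$ with $|c|\le\eta$ and $\tilde p(\mathbb D)\subset\Omega$. It has three elementary properties.

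**(P1)** If $wp$ is bounded, then $\tilde p$ is the Poisson integral of the boundary values of $p$. In that case $p\in\mathcal P$ exactly when $|c|\le\eta$ and $p\in\Omega$ almost everywhere on $\mathbb T$. In particular, $\mathcal P$ contains the exterior map of every continuum admissible in (3).

**(P2)** If $p\in\mathcal P$ is injective and $c\ne0$, then $p$ is the exterior map of an admissible continuum $E$, namely the complement of its image. Indeed, (12) shows that $\partial E\subset\Omega$, and convexity then gives $E\subset\Omega$.

**(P3)** If $p\in\mathcal P$ and $p(w)=0$, then $c\neq0$ and $\eta(|w|^{-1}-|w|)\ge\lambda$, again by (12).

Since $\Omega$ contains a short segment, (P1) and (P3) give $0<\rho<1$.

Given the coefficients (5), set $\gamma_j=\sigma_j=0$ for $j<0$ and define

$$B_k:=\rho^{1-k}\big[(\gamma_{k-1}-\gamma_\infty)A+\sigma_{k-1}I\big],\qquad k\in\mathbb Z.$$

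**Proposition 2 (Extremal arc and coercivity).** *There are an arc $E\subset\partial\Omega$ of capacity $\eta$, whose exterior map satisfies $p(\rho)=0$, and a number $\tau\in[-1,1]$ such that*

$$\operatorname{Re}\Big[\frac1c\sum_{i,j=0}^n\langle B_{i-j}y_j,y_i\rangle\Big]\ge\sum_{j=0}^n\|y_j\|^2 \tag{13}$$

*for all $A$ with $W(A)\subset\Omega$, all $n\ge0$, and all vectors $y_0,\dots,y_n$.*

*Proof.* In Steps 1–5 we assume that $\Omega$ is compact with nonempty interior.

*Step 1: an extremal function.* The functions $wp$ with $p\in\mathcal P$ are uniformly bounded. The class is closed under rotation of $w$ and under locally uniform limits. By Montel's theorem and (P3), the zeros of members of $\mathcal P$ have a largest modulus $r\in(0,1)$. Fix $p\in\mathcal P$ with $p(r)=0$, and let $c\ne0$ be its residue at $0$. By (P1), $r\ge\rho$.

*Step 2: a multiplier.* Let $\mathcal O\subset C(\mathbb T)$ be the open convex set of functions with values in the interior of $\Omega$. Let $\mathcal Q$ be the convex set of functions $q$ such that $wq$ is a polynomial, $q(r)=0$, and the residue $c(q)$ at $0$ has modulus at most $\eta$.

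These sets are disjoint. If $q$ were in both, then $q-q(r')$ would belong to $\mathcal P$ for some $r'>r$, contradicting the choice of $r$. By the Hahn–Banach theorem there is a nonzero complex measure $\nu$ with

$$\operatorname{Re}\int f\,d\nu\ge\operatorname{Re}\int q\,d\nu\qquad(f\in\mathcal O,\ q\in\mathcal Q).$$

The polynomials vanishing at $r$ form a complex linear subspace of $\mathcal Q$, so $\nu$ annihilates them. Applying the F. and M. Riesz theorem to $(1-w/r)\,d\nu$, we find that $\nu$ has a density

$$\mu(w)=\frac{wh(w)}{1-w/r},\qquad 0\ne h\in H^1.$$

If $wq$ is bounded and holomorphic and $q(r)=0$, then $q\mu\in H^1$ and $\int q\mu=c(q)h(0)$. The supremum of the real part over $\mathcal Q$ is therefore $\eta|h(0)|$.

Every measurable $f:\mathbb T\to\Omega$ is a bounded almost everywhere limit of members of $\mathcal O$: take Poisson means and contract them slightly towards an interior point. Consequently, for every such $f$,

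$$\operatorname{Re}\int f\mu\ \ge\ \eta|h(0)|\ \ge\ \operatorname{Re}[c\,h(0)]=\operatorname{Re}\int p\mu.$$

The choice $f=p$ gives $c\,h(0)=\eta|h(0)|$. Next, let $f$ equal $a\in\Omega$ on an arbitrary measurable set and $p$ elsewhere. Using a countable dense set of points $a$, we find that for almost every $w\in\mathbb T$,

$$\operatorname{Re}[(a-p(w))\mu(w)]\ge0\qquad\text{for all }a\in\Omega. \tag{14}$$

As $\mu\ne0$ almost everywhere, it follows that $p\in\partial\Omega$ almost everywhere on $\mathbb T$.

*Step 3: the extremal function is conformal.* For $a\in\Omega$, Proposition 1 and (14) show that $w(p-a)h$ has at most one zero in $\mathbb D$. For $a\notin\Omega$, convexity gives a unimodular $\zeta$ with $\operatorname{Re}[\zeta(p-a)]\ge0$ almost everywhere on $\mathbb T$. Proposition 1, with its parameter equal to $0$, then shows that $w(p-a)$ has at most one zero.

Thus $p$ is injective. By (P2) it is the exterior map of an admissible continuum $E$, and so $r=\rho$.

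Since $\operatorname{cap}(E)\le\eta<\operatorname{cap}(\Omega)$, some $a\in\Omega$ is a value of $p$. This accounts for the only zero of $w(p-a)h$, so $h$ has no zeros in $\mathbb D$. In particular $h(0)\ne0$, which gives $|c|=\eta$ and $c\,h(0)>0$. Rescale $\nu$ so that $c\,h(0)=1$.

*Step 4: the form of the multiplier.* For real $s\ne0$, put

$$\phi_s(w):=\frac{p(e^{is}w)-p(w)}{s}\,(1-\rho w)h(w),\qquad \beta_s:=\frac{e^{-is}-1}{s}.$$

On $\mathbb T$ we have $|w-\rho|^2\mu=-\rho(1-\rho w)h$. Taking $a=p(e^{is}w)$ in (14) therefore gives $s\operatorname{Re}\phi_s\le0$ almost everywhere.

The function $\phi_s-\beta_s/w+\bar\beta_sw$ is in $H^1$ and has the same real part as $\phi_s$ on $\mathbb T$. It thus satisfies the same sign condition throughout $\mathbb D$. Letting $s\to0$ from both sides, we see that the holomorphic function

$$i\big[wp'(w)(1-\rho w)h(w)+w^{-1}+w\big]$$

has zero real part. The bracket is therefore a real constant, say $2\tau$. This says that $h=K/c$, with $K$ as in (4). If $|\tau|>1$, then $h$ would have a zero in $\mathbb D$. Hence $|\tau|\le1$.

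*Step 5: coercivity.* On $\mathbb T$, define $B(w):=c\,[I+\mu(w)(A-p(w)I)]$. We compute its Fourier coefficients. First,

$$c\mu=w\,\frac{K(w)-K(\rho)}{1-w/\rho}-\gamma_\infty\sum_{k\le0}\rho^{1-k}w^k\qquad\text{on }\mathbb T.$$

The first term is in $H^1$. By (5), the $k$th Fourier coefficient of $c\mu$ is $\rho^{1-k}(\gamma_{k-1}-\gamma_\infty)$ for every $k\in\mathbb Z$. Second, $c-c\mu p$ is in $H^1$, and by (5) its $k$th coefficient is $\rho^{1-k}\sigma_{k-1}$. So $B$ has Fourier coefficients $B_k$.

Let $Y(w)=\sum_{j=0}^ny_jw^j$. Since $W(A)\subset\Omega$, (14) gives $\operatorname{Re}[c^{-1}\langle BY,Y\rangle]\ge\|Y\|^2$ almost everywhere. Integration over $\mathbb T$ gives (13).

*Step 6: general $\Omega$.* Let $\Omega^k:=(\Omega\cap k\overline{\mathbb D})+k^{-1}\overline{\mathbb D}$. For large $k$ this set is compact and convex with nonempty interior. It has capacity greater than $\eta$ and distance at least $\lambda/2$ from $0$. Steps 1–5 supply $p_k$, $\rho_k$ and $\tau_k$.

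Every continuum in $\Omega$ eventually lies in $\Omega^k$, so $\liminf\rho_k\ge\rho$. By (P3), $\limsup\rho_k<1$. The area theorem bounds $\sum_{j\ge1} j|c_j|^2$ for the maps $p_k$, and the equation $p_k(\rho_k)=0$ then bounds their constant terms.

Along a subsequence, therefore, $\tau_k\to\tau$ and $\rho_k\to r\in[\rho,1)$. Moreover $wp_k\to wp$ locally uniformly in $\mathbb D$, in $L^2(\mathbb T)$, and almost everywhere on $\mathbb T$. The limit has $|c|=\eta$, $p(r)=0$ and $\tilde p(\mathbb D)\subset\Omega$, and it is injective by Hurwitz's theorem. By (P2) it is the exterior map of an admissible continuum $E$, so $r=\rho$.

Each coefficient in (5) converges. Also, the compact set $W(A)$ eventually lies in $\Omega^k$. Hence (13) passes to the limit.

Finally, $p_k\in\partial\Omega^k$ almost everywhere implies $p\in\partial\Omega$ almost everywhere. The harmonic measure of a simply connected domain has the whole boundary as its support, so $\partial E\subset\partial\Omega$. The interior of $\Omega$ is connected and misses $\partial E$. If it met $E$, we would have $E=\Omega$, contrary to $\operatorname{cap}(E)<\operatorname{cap}(\Omega)$. Thus $E$ is a continuum in $\partial\Omega$. It is not the whole of a closed boundary curve, again by its capacity, so it is an arc. ∎

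### A.2 Proof of Theorem 1

Take $p$ and $\tau$ from Proposition 2.

*The error bound.* For $0\le j<n$, the defect

$$f_j:=(A+\sigma_0I)u_j-v_j=\sum_{i\le j}(\gamma_{j-i}A+\sigma_{j-i}I)u_i-b$$

satisfies $\|f_j\|\le\eta\|u_j\|+\delta$. Put $f_{-1}:=-b$.

For the analysis only, define one further correction $u_n:=(x-\hat x_n)/\gamma_\infty$, so that $\gamma_\infty A(u_0+\dots+u_n)=b$. With $y_j:=\rho^{-j}u_j$, the definition of $B_k$ gives

$$\sum_{j=0}^nB_{i-j}y_j=\rho^{1-i}f_{i-1},\qquad0\le i\le n.$$

Write $\alpha_j:=\|y_j\|$. From (13), $|c|=\eta$ and the Cauchy–Schwarz inequality,

$$\eta\sum_{i=0}^n\alpha_i^2\le\rho\|b\|\alpha_0+\eta\sum_{i=1}^n\alpha_{i-1}\alpha_i+\delta\sum_{i=1}^n\rho^{1-i}\alpha_i. \tag{15}$$

Let $D^2:=\alpha_n^2+\sum_{i=1}^n(\alpha_i-\alpha_{i-1})^2$. Then

$$\sum_{i=0}^n\alpha_i^2-\sum_{i=1}^n\alpha_{i-1}\alpha_i=\tfrac12(\alpha_0^2+D^2),\qquad \alpha_i\le D\sqrt{n-i+1}.$$

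Cauchy–Schwarz also gives $\sum_{k\ge0}\rho^k\sqrt{k+1}\le(1-\rho)^{-3/2}$. The last term of (15) is therefore at most $\beta D$, where $\beta:=\delta\rho^{1-n}(1-\rho)^{-3/2}$. Since $\rho\|b\|\alpha_0-\eta\alpha_0^2/2\le\rho^2\|b\|^2/(2\eta)$, we obtain

$$(\eta D)^2\le\rho^2\|b\|^2+2\beta\,\eta D,\qquad\text{and so}\qquad \eta\alpha_n\le\eta D\le\rho\|b\|+2\beta.$$

Now $\|x-\hat x_n\|=|\gamma_\infty|\rho^n\alpha_n$, and $\rho|\gamma_\infty|/\eta=\Gamma$ by (4) and (7). This proves (8).

*The constant.* Apply (8) with $n=0$ and $\delta=0$ to the $1\times1$ matrix given by the point of $\Omega$ nearest to $0$. This gives $\lambda\Gamma\ge1$.

For the upper bound, choose a unimodular $\omega$ with $\operatorname{Re}(\omega a)\ge\lambda$ on $\Omega$, so that $|2\lambda-\omega a|\le|a|$ there. The function

$$F(w):=\Big(\frac{2\lambda}{\omega p(w)}-1\Big)\frac{w-\rho}{1-\rho w}$$

is holomorphic in $\mathbb D$. All cluster values of $p$ at $\mathbb T$ lie in $\Omega$, so $|F|\le1$ by the maximum principle. Moreover $F(0)=\rho$ and $|F(\rho)|=2\lambda\rho C$. The Schwarz–Pick lemma gives $|F(\rho)|\le2\rho/(1+\rho^2)$. Hence $\lambda\Gamma\le(1+\rho)^2/(1+\rho^2)\le2$. ∎

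### A.3 Proof of Theorem 2

*Step 1: an infinite system.* Let $L$ be multiplication by $p$ on $L^2(\mathbb T)$, written in the orthonormal basis $(w^{-j})_{j\in\mathbb Z}$. Its numerical range lies in $\Omega$. Its diagonal entries equal $c_0\in\Omega$, its first subdiagonal entries equal $c$, and all lower entries vanish.

The unit vector $b_\infty(w):=\sqrt{1-\rho^2}/(1-\rho w)$ has nonzero coordinates only at indices $j\le0$. The solution $x_\infty=b_\infty/p$ of $Lx_\infty=b_\infty$ is a bounded holomorphic function plus

$$\frac{b_\infty(\rho)}{p'(\rho)(w-\rho)}=\frac{1}{p'(\rho)\sqrt{1-\rho^2}}\sum_{j\ge1}\rho^{j-1}w^{-j}\qquad\text{on }\mathbb T.$$

So the part of $x_\infty$ with indices $j\ge n$ has norm exactly $C\rho^n$.

*Step 2: a finite system and a solver.* Let $P_N$ project onto the indices $|j|\le N$. On the range of $P_N$, put

$$A_N:=(1-N^{-1})P_NLP_N+N^{-1}c_0I,\qquad b_N:=\frac{P_Nb_\infty}{\|P_Nb_\infty\|},\qquad x_N:=A_N^{-1}b_N.$$

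By convexity $W(A_N)\subset\Omega$, so $\|A_N^{-1}\|\le1/\lambda$. As $A_NP_Nx_\infty-b_N\to0$, it follows that $x_N\to x_\infty$. Let $V_k$ be the span of the basis vectors with $-N\le j\le\min(k,N)$. Then

$$\operatorname{dist}(x_N,V_{n-1})\to C\rho^n\qquad(N\to\infty). \tag{16}$$

Let $T$ be the upper triangular part of $A_N$, so that $\|A_N-T\|=(1-N^{-1})\eta$. Define $J_\sigma:=(T+\sigma I)^{-1}$ for $\sigma\ne-c_0$, and $J_\sigma:=(T+(\sigma+\eta/N)I)^{-1}$ for $\sigma=-c_0$. Each $J_\sigma$ is the inverse of a matrix within $\eta$ of $A_N+\sigma I$. Moreover,

$$b_N\in V_0,\qquad J_\sigma V_k\subset V_k,\qquad A_NV_k\subset V_{k+1}. \tag{17}$$

*Step 3: hiding the basis.* Fix an algorithm that uses at most $n-1$ products. Suppose that it submits at most $q$ vectors in total, counting its output as the last one. Let $m>(2N+1)q$, let $e\in\mathbb C^m$ be a unit vector, and let $U$ be a Haar unitary on $\mathbb C^{2N+1}\otimes\mathbb C^m$. Give the algorithm

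$$A=U(A_N\otimes I)U^*,\qquad b=U(b_N\otimes e),$$

and the $\eta$-solver $v\mapsto U(J_\sigma\otimes I)U^*v$. Then $W(A)\subset\Omega$ and $x=U(x_N\otimes e)$.

We generate $U$ while the algorithm runs. At each stage $U$ has been fixed on a subspace $\mathcal L$, initially the span of $b_N\otimes e$. Conditionally on the past, its restriction to $\mathcal L^\perp$ is a uniformly distributed isometry onto $(U\mathcal L)^\perp$. Let $g_1,\dots,g_q$ be independent standard complex Gaussian vectors in the tensor product space.

Suppose that the $i$th submitted vector $v$ has a nonzero component $v^\perp$ orthogonal to $U\mathcal L$. Then $U^*v^\perp/\|v^\perp\|$ is uniform on the unit sphere of $\mathcal L^\perp$. We realise it as the normalised projection of $g_i$ onto $\mathcal L^\perp$, and add $g_i$ to $\mathcal L$. Whether or not this was needed, we now have $U^*v\in\mathcal L$.

The reply to a query is $Uz$, where $z=(A_N\otimes I)U^*v$ or $z=(J_\sigma\otimes I)U^*v$. We add $z$ to $\mathcal L$ and draw $Uz$ from its conditional law. At the end we draw the rest of $U$. This procedure produces the correct joint law of $(U,\hat x)$.

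View each $g_i$ as a $(2N+1)\times m$ matrix, and let $G\subset\mathbb C^m$ be the span of all their rows. The spaces

$$\mathcal V_k:=V_k\otimes e+\mathbb C^{2N+1}\otimes G$$

contain every $g_i$. By (17) and induction, $\mathcal L\subset\mathcal V_k$ as long as at most $k$ products have been used. Hence $U^*\hat x\in\mathcal V_{n-1}$. Projecting $U^*(x-\hat x)$ onto $V_{n-1}^\perp\otimes G^\perp$ gives

$$\|x-\hat x\|\ge\operatorname{dist}(x_N,V_{n-1})\operatorname{dist}(e,G).$$

The subspace $G$ is uniformly distributed and has dimension $(2N+1)q$. Therefore

$$\mathbb E\operatorname{dist}(e,G)\ge\mathbb E\operatorname{dist}(e,G)^2=1-(2N+1)q/m.$$

The worst-case expected error is at least its average over $U$. Let $m\to\infty$, then let $N\to\infty$ and use (16). ∎

When $p$ has real coefficients, as in Theorem 4, the same proof with a Haar orthogonal matrix applies to real algorithms and real matrices.

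### A.4 Proof of Theorem 4

Let $p(w)=\lambda-\eta(1-w)^{2-\theta}(1+w)^\theta/w$, so that $c=-\eta$ and $c_0=\lambda+2\eta(1-\theta)$. We have $p(\pm1)=\lambda$, and $\arg(p-\lambda)=\pm\pi\theta/2$ on the upper and lower open semicircles. Thus $p(\mathbb T)$ runs out and back along the edges of $\Omega_\theta$. By the argument principle, $p$ is the exterior map of the arc $E=p(\mathbb T)$, which has capacity $\eta$.

Since $p(0^+)=-\infty$ and $p(1)=\lambda$, the unique zero $r$ of $p$ lies in $(0,1)$. It is the root of (9), and $r=R(E)\le\rho$.

Form (4), (5) and (7) with $r$ in place of $\rho$ and with $\tau=\theta-1$. Differentiation gives

$$w^2p'(w)=\eta\Big(\frac{1-w}{1+w}\Big)^{1-\theta}\big(1+2(1-\theta)w+w^2\big).$$

This yields the formulas (10), with $r$ in place of $\rho$; the last follows from $\Gamma=rK(r)/\eta$ and $p(r)=0$.

Suppose first that $\theta>0$. Then $K\in H^1$, and on $\mathbb T$

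$$\mu(w):=\frac{wK(w)}{c(1-w/r)}=\frac{r}{\eta|w-r|^2}\Big(\frac{1+w}{1-w}\Big)^{1-\theta}.$$

This has argument $\pm\pi(1-\theta)/2$ on the two semicircles. Hence $\operatorname{Re}[(p-\lambda)\mu]=0$, while $\operatorname{Re}[(a-\lambda)\mu]\ge0$ for all $a\in\Omega_\theta$. So (14) holds, and Step 5 of Proposition 2 gives (13) with $r$ in place of $\rho$.

For $\theta=0$, the same inequality follows by letting $\theta\downarrow0$. Indeed, $\Omega_0\subset\Omega_\theta$, and both $r$ and the coefficients are continuous in $\theta$.

The derivation of (8) used only (13), so $\mathcal E_n\le r^n/\lambda$ for all $n$. Theorem 2, applied to the arc from Proposition 2, now forces $\rho\le r$. Hence $r=\rho$. ∎

### A.5 Proof of Theorem 5

Put $\sigma':=\max(\sigma,\eta/2)$, $\alpha:=\eta/(2\sigma')\in(0,1]$ and $\varepsilon:=\lambda/\sigma'=2\alpha/\chi$. Let $\Xi:=\{\varepsilon+se^{i\phi}:s\ge0,\ |\phi|\le\alpha\}$.

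Every $\xi\in\Xi$ can be written as $\xi=a/(\sigma+\zeta)$, where

$$a=\sigma'|\xi|\ge\lambda,\qquad \zeta=\sigma'e^{-i\arg\xi}-\sigma,\qquad|\zeta|\le(\sigma'-\sigma)+\sigma'\alpha\le\eta.$$

Diagonal entries $a$ in $A$ and $\zeta$ in $\Delta$ give a nonzero entry in $M$ and the eigenvalue $\xi/(1+\xi)$ of $AM^{-1}$. Let $Z$ be the closure of the set of these eigenvalues.

The points $0$ and $\infty$ correspond to $\xi=0$ and $\xi=-1$. With $\beta:=\pi/(2\pi-2\alpha)$, the map $\xi\mapsto(\varepsilon-\xi)^\beta$ sends the complement of $\Xi$ conformally onto the right half-plane. Therefore

$$R(Z)=\frac{(1+\varepsilon)^\beta-\varepsilon^\beta}{(1+\varepsilon)^\beta+\varepsilon^\beta}\ge1-2\varepsilon^\beta.$$

Write $\ell:=\log(\chi/2)$. Since $\beta\ge\frac12+\frac{\alpha}{2\pi}$ and $\varepsilon\le2/\chi$,

$$\varepsilon^{2\beta}\le\frac2\chi\,\alpha e^{-\alpha\ell/\pi}\le\frac{2\pi}{e\chi\ell}.$$

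It follows that $R(Z)>R_0:=1-4/\sqrt{\chi\ell}$, and $R_0>0$ because $\chi\ge10$.

Let $Z_t\subset Z$ be the continuum corresponding to $|\xi|\le t$. By Carathéodory's kernel theorem, $R(Z_t)\to R(Z)$ as $t\to\infty$. Fix $t$ with $R(Z_t)\ge R_0$, and put $\Lambda:=\sigma't$.

Let $p_t$ be the exterior map of $Z_t$, and let $q$ be a polynomial of degree at most $n$ with $q(0)=1$. The function $w^nq(p_t(w))$ is bounded and holomorphic, and it has modulus $R(Z_t)^n$ at the zero of $p_t$. The Poisson formula at that point gives

$$\int|q|^2\,d\nu\ge R_0^{2n},$$

where the probability measure $\nu$ is harmonic measure on $Z_t$ seen from $0$.

By Carathéodory's theorem on convex hulls, some finitely supported probability measure on $Z_t$ has the same moments $\int z^i\bar z^j\,d\nu$ for $0\le i,j\le n$. Build diagonal matrices $A$ and $\Delta$ from its atoms, and let $b$ consist of the square roots of its weights. Then $\lambda I\preceq A\preceq\Lambda I$.

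Every $\hat x$ in the stated span has $b-A\hat x=q(AM^{-1})b$ for some such $q$. Hence $\Lambda\|x-\hat x\|\ge\|b-A\hat x\|\ge R_0^n$. ∎
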